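\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Component-wise domination for any number of ordered log-concave populations, with application to exponential location parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known ordering of several populations should help in estimating each of them. For simply ordered normal means this is a theorem of Lee and Kelly. Outside the normal and elliptical models, most results concern two populations or an extreme parameter. We treat any number of strictly log-concave location families, and hence gamma and exponential scale families, under any partial order and a general bowl-shaped loss. We prove that every monotone equivariant estimator lying between two explicit envelopes is at least as good as the best equivariant estimator. Under a simple order it follows that the max--min of the pooled best equivariant estimators has strictly smaller risk in every component, at every parameter point. We also determine when the generalized Bayes estimator for the truncated invariant prior is at least as good as the best equivariant estimator: exactly when the target has at most one population below it and at most one above it. The results give improved estimators of the location parameters of $k$ exponential distributions with ordered scales, also under censoring and for records. In a long, slowly varying chain, the max--min estimator attains in the limit the risk available when the scale is known.

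\medskip\noindent\textit{MSC2020:} 62F10, 62F30, 62C99
\end{abstract}

\section{Introduction}
Populations indexed by dose, stress or grade of material often have parameters whose order is known beforehand; see \cite{rwd,ve}. A basic question is whether this knowledge can improve the estimate of each individual parameter, whatever the true values are. Experiments usually involve more than two levels, and then a typical parameter is restricted from both sides.

Our starting point is the life testing problem of Patra, Petropoulos, Bajpai and Garg \cite{ppbg}. For $j=1,\dots,k$, take independent samples of sizes $n_j\ge2$ from the densities $\sigma_j^{-1}e^{-(x-\mu_j)/\sigma_j}$, $x>\mu_j$. Let $X_{j(1)}$ be the minimum of sample $j$ and $T_j$ the sum of the excesses over it. Then
\begin{equation}\label{model}
X_{j(1)}=\mu_j+\sigma_jU_j,\qquad T_j=\sigma_jV_j,
\end{equation}
where $U_j$ is exponential with mean $1/n_j$, $V_j\sim Gamma(m_j,1)$ with $m_j=n_j-1$, and all these variables are independent. A partial order $\preceq$ on $\{1,\dots,k\}$ is given, and $\sigma_j\le\sigma_l$ whenever $j\preceq l$. The \emph{simple order} is $\sigma_1\le\dots\le\sigma_k$. The guarantee time $\mu_i$ is estimated under the loss $L((d-\mu_i)/\sigma_i)$, where
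\begin{itemize}
\item[(C1)] $L$ is continuous, $L(0)=0$, $L$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$, and $L(-\infty)\ge L(+\infty)$ (both may be infinite);
\item[(C2)] $EL(U_i-cV_i)<\infty$ for all $c\ge0$.
\end{itemize}
The last part of (C1) serves only to ensure that the estimators exist. For $k=2$, \cite{ppbg} improves on the best affine equivariant estimator (BAEE) by truncated estimators in the manner of Stein \cite{stein} and by generalized Bayes estimators in the manner of Brewster and Zidek \cite{bz}.

Earlier work on more than two populations follows three lines. First, for simply ordered normal means, Lee \cite{lee81} proved that isotonic regression reduces the mean squared error of every component. Kelly \cite{kelly} extended this to all losses that increase with the absolute error, and Hwang and Peddada \cite{hp} treated elliptical models and other orders. Under the tree order the conclusion can fail \cite{lee88}.

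The second line concerns non-normal models. Vijayasree, Misra and Singh \cite{vms} obtained improvements for $k$ exponential populations under quadratic loss by conditioning on a maximal invariant. Kubokawa and Saleh \cite{ks} used the integral expression of risk difference (IERD) of \cite{kub} for the smallest parameter in families with monotone likelihood ratio. Iliopoulos \cite{ili} considered the middle one of three parameters. Recent work \cite{gm,hk,mondal,ppbg} deals with two populations. To our knowledge, the theorem of Lee and Kelly has had no counterpart for general $k$, even for gamma scales. The obstacle is that, for a parameter restricted from both sides, the best equivariant action given the full maximal invariant can lie on either side of any proposed estimate.

The third line concerns the uniform prior on the restricted parameter space. For normal means, its Bayes estimator improves the total squared error \cite{hart}, and it improves each component when $k=2$ \cite{cs}. Kumar and Sharma \cite{kush} found that its extreme components are not minimax when $k=3$.

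In this paper we work with arbitrary strictly log-concave location families and bowl-shaped losses that need not be convex, symmetric or continuous. The main results are the following.
\begin{itemize}
\item[(i)] Every monotone equivariant estimator between two one-sided envelopes has risk nowhere larger than the best equivariant estimator (Theorem \ref{main}).
\item[(ii)] Component-wise domination by the max--min estimator, as in Lee and Kelly, holds for all these families and losses and for every $k$ (Theorem \ref{maxmin}).
\item[(iii)] For every partial order, family and loss, the truncated invariant prior is at least as good as the best equivariant estimator if and only if the target has at most one population on each side (Theorem \ref{haar}). Under a simple order with $k\ge4$ it therefore fails in every component. A modified prior works for every $k$ (Corollary \ref{tied}).
\end{itemize}

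Section \ref{s2} proves these results, and Section \ref{s3} applies them to $\mu_i$. Section \ref{s4} treats generalized Pitman closeness, and Section \ref{s5} treats censored samples and records. Section \ref{s6} measures the size of the improvement.

\section{Improved estimation of an ordered parameter $\theta_i$}\label{s2}
In this section population $j$ supplies one or more observations $Z_\alpha=\theta_j+\varepsilon_\alpha$. The errors are independent, and $\varepsilon_\alpha$ has a known density $f_\alpha$ that is positive and strictly log-concave on $\mathbb R$. The parameter space is
$$\Theta=\{\theta\in\mathbb R^k:\theta_j\le\theta_l\text{ whenever }j\preceq l\}.$$
We say that $j$ is \emph{below} $i$ if $j\prec i$, and \emph{above} $i$ if $j\succ i$. Fix $i$ and estimate $\theta_i$ under the loss $W(d-\theta_i)$, with risk $R(\theta,\delta)$. We assume:
\begin{itemize}
\item[(A1)] $W$ is finite, $W(0)=0$, and $W$ is continuous at $0$. It is non-increasing and non-constant on $(-\infty,0]$, and non-decreasing and non-constant on $[0,\infty)$.
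\item[(A2)] For some observation $\alpha_0$ of population $i$, $EW(\varepsilon_{\alpha_0}+c)<\infty$ for all real $c$.
\end{itemize}
Call $q$ a \emph{kernel} if it is positive and strictly log-concave and $q(t)\le Cf_{\alpha_0}(c-t)$ for some constants $C,c$. By (A2), the posterior loss $\rho_q(d)=\int W(d-t)q(t)\,dt$ is finite. Our last assumption is that Bayes actions exist.
\begin{itemize}
\item[(A3)] For every kernel $q$, the function $\rho_q$ attains its minimum.
\end{itemize}
This is automatic if $W(-\infty)=W(+\infty)$. Indeed, $\rho_q$ is continuous (see the next proof) and is then smaller than its common limit at $\pm\infty$.

Let $\nu_+$ be the Stieltjes measure of $W$ on $(0,\infty)$ and $\nu_-$ that of $-W$ on $(-\infty,0)$. Both are nonzero. Put
$$D_q^\pm(d)=\int q(d-u)\,\nu_\pm(du).$$
The next two lemmas are standard likelihood ratio facts, in the form that we need.

\begin{lemma}\label{l1}
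(a) For a kernel $q$, the function $\rho_q$ has a unique minimizer $\Lambda(q)$. The functions $D_q^\pm$ are finite, and $D_q^+(d)-D_q^-(d)$ has the sign of $d-\Lambda(q)$.

(b) If $q_1,q_2$ are kernels and $q_2/q_1$ is non-decreasing, then $\Lambda(q_1)\le\Lambda(q_2)$. The inequality is strict if $q_2/q_1$ is strictly increasing.
\end{lemma}
\begin{proof}
By Fubini's theorem $\rho_q(d)=\int_{-\infty}^dD_q^++\int_d^\infty D_q^-$, so $D_q^\pm$ are locally integrable. Since $q$ is positive, continuous and unimodal, $q(x)\le C\int_{-1}^1q(x+s)\,ds$ for some $C$ and all $x$. For $|d|\le K$, therefore, $q(d-u)$ is bounded by the $\nu_\pm$-integrable function $C\int_{-K-1}^{K+1}q(s-u)\,ds$. Thus $D_q^\pm$ are finite and continuous, and $\rho_q'=D_q^+-D_q^-$.

If $q_2/q_1$ is non-decreasing and $\kappa=q_2(d)/q_1(d)$, then
\begin{equation}\label{comp}
D_{q_2}^+(d)\le\kappa D_{q_1}^+(d),\qquad D_{q_2}^-(d)\ge\kappa D_{q_1}^-(d),
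\end{equation}
with strict inequalities if the ratio is strictly increasing. Taking $q_2=q$ and $q_1=q(\cdot+h)$, $h>0$, shows that $D_q^+/D_q^-$ is strictly increasing. By (A3) it takes the value $1$. This proves (a), and (b) follows from \eqref{comp} at $d=\Lambda(q_1)$.
\end{proof}

For a set $S$ of populations, let $z_S$ be the vector of their observations and define
$$p_S(t;z)=\prod_\alpha f_\alpha(z_\alpha-t),\qquad F_S(t;z)=\int_{-\infty}^tp_S(v;z)\,dv,\qquad \bar F_S(t;z)=\int_t^\infty p_S(v;z)\,dv.$$
The product runs over the observations in $z_S$, and all three functions are taken to be $1$ if $S$ is empty. We write $p_j$ for $p_{\{j\}}$. Marginals of log-concave functions are log-concave \cite{prek}, so these functions are positive, bounded and log-concave in $t$. For $S\ni i$ and a nonempty set $A$ disjoint from $S$, we may therefore define
$$\delta_S=\Lambda(p_S),\qquad \beta^+_{S,A}=\Lambda(p_SF_A),\qquad \beta^-_{S,A}=\Lambda(p_S\bar F_A).$$
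Here $\delta_S$ is the best equivariant (Pitman) estimator computed as if the populations in $S$ had a common parameter, and $\beta^\pm_{S,A}$ are of Brewster--Zidek type. The benchmark is $\delta_0=\delta_{\{i\}}$. Its risk is a constant $R_0\le EW(\varepsilon_{\alpha_0})<\infty$.

Adding a scalar to a vector means adding it to each coordinate. An estimator is \emph{equivariant} if $\delta(z+c)=\delta(z)+c$. Its level sets are then Lebesgue null. It is \emph{monotone} if it is non-decreasing in every observation from the populations other than $i$.

\begin{lemma}\label{l2}
The estimators $\delta_S$ and $\beta^\pm_{S,A}$ are equivariant, continuous, and strictly increasing in each observation that they use. Both $\delta_S$ and $\delta_{S\cup A}$ lie strictly between $\beta^-_{S,A}$ and $\beta^+_{S,A}$.
\end{lemma}
\begin{proof}
Equivariance is clear. We use the elementary fact that, for $p>0$ and $h$ strictly increasing,
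\begin{equation}\label{avg}
\int_{-\infty}^tph\Big/\!\int_{-\infty}^tp\quad\text{and}\quad\int_t^\infty ph\Big/\!\int_t^\infty p\quad\text{are strictly increasing in }t,
\end{equation}
provided the integrals are finite. Raising an observation of $A$ multiplies $p_A$ by a strictly increasing function of $t$. By \eqref{avg} the same holds for $F_A$ and $\bar F_A$. Raising an observation of $S$ has the same effect on $p_S$. Lemma \ref{l1}(b) now gives strict monotonicity. An equivariant function that is non-decreasing in all its arguments is $1$-Lipschitz in the maximum norm, hence continuous. Finally, $F_A$ and
$F_A(t)/p_A(t)=\int_0^\infty p_A(t-v)/p_A(t)\,dv$
are strictly increasing, and likewise $\bar F_A$ and $\bar F_A/p_A$ are strictly decreasing. Apply Lemma \ref{l1}(b) again.
\end{proof}

\subsection{A class of improved estimators for $\theta_i$}
Choose disjoint nonempty sets $A_1,\dots,A_r$ of populations below $i$ and disjoint nonempty sets $B_1,\dots,B_s$ of populations above $i$, where $r,s\ge0$. Put $S_0=S_0'=\{i\}$ and $\beta_0^\pm=\delta_0$. For $a,b\ge1$ put
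$$S_a=S_{a-1}\cup A_a,\quad \beta_a^+=\beta^+_{S_{a-1},A_a},\qquad S_b'=S'_{b-1}\cup B_b,\quad \beta_b^-=\beta^-_{S'_{b-1},B_b}.$$

\begin{theorem}\label{main}
Let $\delta$ be a monotone equivariant estimator, which may use all $k$ samples, such that
\begin{equation}\label{env}
\min_{0\le b\le s}\beta_b^-\ \le\ \delta\ \le\ \max_{0\le a\le r}\beta_a^+ .
\end{equation}
Then $R(\theta,\delta)\le R_0$ for all $\theta\in\Theta$. Unless $\delta=\delta_0$ a.e., the inequality is strict in each of these cases:
\begin{itemize}
\item[(i)] $\theta_j\ne\theta_i$ for all $j\ne i$;
\item[(ii)] $\theta\in\Theta$ is arbitrary and $\min_{0\le b\le s}\delta_{S_b'}\le\delta\le\max_{0\le a\le r}\delta_{S_a}$.
\end{itemize}
\end{theorem}
By Lemma \ref{l2}, the bounds in (ii) imply \eqref{env}. The first step of the proof is a level-set form of Kubokawa's IERD \cite{kub}. The second step removes the obstacle caused by a two-sided restriction.

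\begin{proof}
By equivariance we may assume $\theta_i=0$.

\emph{Step 1: the effect of upward moves.} Let $\Omega=\{z:\delta_0(z)<0<\delta(z)\}$, and for a Borel set $\Gamma$ put
$$M_\pm(\Gamma)=\int P_\theta(Z-u\in\Gamma)\,\nu_\pm(du).$$
Almost surely neither estimator falls on a discontinuity of $W$. On $\{\delta>\delta_0\}$ we then have $W(\delta)-W(\delta_0)=\nu_+((\delta_0,\delta))-\nu_-((\delta_0,\delta))$. Moreover, $\delta_0(Z)<u<\delta(Z)$ if and only if $Z-u\in\Omega$. Hence $M_-(\Omega)\le R_0<\infty$ and
\begin{equation}\label{up}
E_\theta[W(\delta)-W(\delta_0);\ \delta>\delta_0]=M_+(\Omega)-M_-(\Omega).
\end{equation}

\emph{Step 2: stopping, and holding the remaining data fixed.} Put $\gamma_a=\beta_a^+$, except in case (ii), where we put $\gamma_a=\delta_{S_a}$. Either way, $\gamma_a$ is a continuous increasing function of $z_{S_a}$ with $\delta_{S_a}\le\gamma_a\le\beta_a^+$, and $\delta\le\max_a\gamma_a$. So $\Omega$ is the disjoint union of the sets
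$$\Omega_a=\Omega\cap\{\gamma_0\le0,\dots,\gamma_{a-1}\le0,\ \gamma_a>0\},\qquad 1\le a\le r.$$
Fix $a$ and write $S=S_{a-1}$, $A=A_a$ and $z=(x,y,z')$, where $x=z_S$, $y=z_A$, and $z'$ consists of all other observations. The functions $\gamma_0=\delta_0,\gamma_1,\dots,\gamma_{a-1}$ depend on $x$ alone, while $\delta$ and $\gamma_a$ are monotone. The indicator of $\Omega_a$ is therefore non-decreasing in $(y,z')$. Define
$$N_\pm=\int P_\theta\big((X-u,\,Y-u,\,Z')\in\Omega_a\big)\,\nu_\pm(du),$$
in which $Z'$ is not shifted. Since $u>0$ under $\nu_+$ and $u<0$ under $\nu_-$,
\begin{equation}\label{freeze}
M_+(\Omega_a)\le N_+,\qquad N_-\le M_-(\Omega_a)<\infty.
\end{equation}

\emph{Step 3: $N_+\le N_-$.} Write $y=y^0+v$, where $v$ is the first coordinate of $y$. For fixed $(x,y^0,z')$, the set of $v$ with $z\in\Omega_a$ is either empty or an interval from some $\tau\ge-\infty$ to $+\infty$.

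The case $\tau=-\infty$ can be ignored. In that case $\beta_a^+(x,y^0+v)>0$ for all $v$. As $v\downarrow-\infty$, the function $F_A(\cdot;y^0+v)$ increases to a constant, so monotone convergence and Lemma \ref{l1}(a) give $\delta_S(x)\ge0$. But $\delta_S(x)\le\gamma_{a-1}(x)\le0$. Thus $x$ lies in the null set $\{\delta_S=0\}$.

Let $\tau$ be finite. The density of $(X-u,Y-u)$ is $p_S(-u;x-\theta)\,p_A(-u;y-\theta)$, where each observation is reduced by its own parameter. Integrating over $v>\tau$ gives
\begin{equation}\label{half}
\int\!\!\int_\tau^\infty p_S(-u;x-\theta)\,p_A(-u;y^0+v-\theta)\,dv\,\nu_\pm(du)=D_q^\pm(0),
\end{equation}
where $q=p_S(\cdot;x-\theta)F_A(\cdot;y^0+\tau-\theta)$. Now $\theta_j\le0$ for $j\in S\cup A$, and $\gamma_a$ is continuous. Hence
\begin{equation}\label{chain}
\Lambda(q)=\beta_a^+(x-\theta,y^0+\tau-\theta)\ \ge\ \beta_a^+(x,y^0+\tau)\ \ge\ \gamma_a(x,y^0+\tau)\ \ge\ 0.
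\end{equation}
By Lemma \ref{l1}(a), $D_q^+(0)\le D_q^-(0)$. Integrate this over those $(x,y^0,z')$ whose section is nonempty, using Lebesgue measure for $(x,y^0)$ and the law of $Z'$ for $z'$. The result is $N_+\le N_-$.

\emph{Step 4: conclusion.} By \eqref{freeze}, $M_+(\Omega_a)\le M_-(\Omega_a)$ for each $a$, so \eqref{up} is non-positive. By Lemma \ref{l2}, the first inequality in \eqref{chain} is strict in case (i), and the second is strict in case (ii). The set $\{u:z-u\in\Omega\}$ has length $(\delta(z)-\delta_0(z))_+$. So if $P_\theta(\delta>\delta_0)>0$, some $\Omega_a$ has positive Lebesgue measure, and \eqref{up} is negative in both cases.

Finally, replace $z$ by $-z$ and $W(t)$ by $W(-t)$, and reverse the order. This gives the same statements for the event $\{\delta<\delta_0\}$. Adding the two contributions proves the theorem.
\end{proof}

\subsection{Improvement by the max--min estimator}
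A set of populations is an \emph{upper set} if it contains everything above each of its members. \emph{Lower sets} are defined likewise. With $H$ running over the upper sets and $K$ over the lower sets that contain $i$, define
\begin{equation}\label{mm}
\hat\delta_i=\max_{H}\min_{K}\delta_{H\cap K}.
\end{equation}
Under the simple order this is $\hat\delta_i=\max_{a\le i}\min_{b\ge i}\delta_{\{a,\dots,b\}}$.

\begin{theorem}\label{maxmin}
Suppose that the populations comparable with $i$ are totally ordered and include at least one besides $i$. Then $R(\theta,\hat\delta_i)<R_0$ for every $\theta\in\Theta$. In particular, under the simple order this holds for every $k\ge2$ and every $i$.
\end{theorem}
\begin{proof}
By Lemma \ref{l2}, $\hat\delta_i$ is monotone, equivariant and continuous. Let $A_1,A_2,\dots$ be the single populations below $i$ in decreasing order, and $B_1,B_2,\dots$ those above $i$ in increasing order. The choice $K=\{j:j\preceq i\}$ in \eqref{mm} gives $\hat\delta_i\le\max_a\delta_{S_a}$. The choice $H=\{j:j\succeq i\}$ gives $\hat\delta_i\ge\min_b\delta_{S_b'}$. By Theorem \ref{main}(ii) and continuity, it remains to find one point at which $\hat\delta_i\ne\delta_0$.

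Suppose some population is below $i$. Then $\hat\delta_i\ge\min_K\delta_K$, and each $K\setminus\{i\}$ is nonempty. Fix sample $i$, set all other observations equal to $N$, and let $g_N(t)=p_{K\setminus\{i\}}(t)/p_{K\setminus\{i\}}(\delta_0)$. There is a constant $c$ such that $g_N$ is strictly increasing on $(-\infty,N-c)$, and $g_N/g_{N_0}$ is increasing for $N>N_0$. Take $N_0>\delta_0+c$. Then $g_N\le g_{N_0}<1$ to the left of $\delta_0$, and $\liminf_Ng_N\ge1$ to its right. By Fatou's lemma,
$$\limsup_N D^+_{p_ig_N}(\delta_0)<D^+_{p_i}(\delta_0)=D^-_{p_i}(\delta_0)\le\liminf_N D^-_{p_ig_N}(\delta_0).$$
For large $N$ we thus have $\delta_K>\delta_0$ for every $K$, and so $\hat\delta_i>\delta_0$. If instead some population is above $i$, use $\hat\delta_i\le\max_H\delta_H$ and let $N\to-\infty$.
\end{proof}

\begin{remark}\label{rem}
If the same loss is used for all components, then $(\hat\delta_1,\dots,\hat\delta_k)\in\Theta$. Indeed, if $j\preceq l$, then every upper set containing $j$ contains $l$, and every lower set containing $l$ contains $j$.

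The assumption of total order in Theorem \ref{maxmin} cannot simply be dropped, by the normal example in \cite{lee88}. For an arbitrary partial order one can use a device of \cite{hp}. List the populations below $i$ in any fixed order, then $i$, then those above $i$ in any fixed order, and apply the formula for the simple order to this list. The proof still gives strict domination, because Theorem \ref{main} requires no ordering among the $A_a$ or among the $B_b$.
\end{remark}

\begin{example}
Let $T_j\sim Gamma(m_j,\sigma_j)$ with arbitrary shapes $m_j>0$ and $\sigma_1\le\dots\le\sigma_k$. This includes ordered normal variances. The variable $\log(T_j/\sigma_j)$ has a density proportional to $\exp(m_jx-e^x)$, which is strictly log-concave. Write $T_S$ and $m_S$ for sums over $S$, and $T_{ab}$ and $m_{ab}$ for sums over $\{a,\dots,b\}$. Under the entropy loss $d/\sigma_i-\log(d/\sigma_i)-1$, the order-restricted maximum likelihood estimator
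$$\max_{a\le i}\min_{b\ge i}\,T_{ab}/m_{ab}$$
has strictly smaller risk than $T_i/m_i$, for every $i$. Under the loss $(d/\sigma_i-1)^2$ the same holds with $1$ added to every denominator.
\end{example}

\begin{example}
For normal errors and symmetric $W$, $\hat\delta_i$ is the isotonic regression, and we recover the results of \cite{lee81,kelly}. For any of our families, take $W(t)=1\{|t|>c\}$. Then the interval $\hat\delta_i\pm c$ has strictly larger coverage probability than the best equivariant interval of the same width based on sample $i$.
\end{example}

\subsection{Generalized Bayes estimators}
The generalized Bayes estimator of $\theta_i$ for Lebesgue measure on $\Theta$ is $\delta_i^\Theta=\Lambda(p_iw)$, where
\begin{equation}\label{w}
w(t)=\int 1_\Theta(\vartheta)\big|_{\vartheta_i=t}\ \prod_{j\ne i}p_j(\vartheta_j)\,d\vartheta_j .
\end{equation}
The function $w$ is positive, bounded and log-concave, so $p_iw$ is a kernel.

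\begin{theorem}\label{haar}
The inequality $R(\theta,\delta_i^\Theta)\le R_0$ holds for all $\theta\in\Theta$ if and only if at most one population is below $i$ and at most one is above $i$.
\end{theorem}
\begin{proof}
Clearly $\delta_i^\Theta$ is equivariant. The property $g(x\vee y)g(x\wedge y)\ge g(x)g(y)$ of non-negative functions is preserved under products and under integrating out coordinates \cite{kr}. It holds for $1_\Theta$, because $\Theta$ is a lattice, and for each factor $f_\alpha(z_\alpha-\vartheta_j)$. It therefore holds for $p_iw$ as a function of $(t,z_\alpha)$. By Lemma \ref{l1}(b), $\delta_i^\Theta$ is non-decreasing in every observation, and hence also continuous.

\emph{Sufficiency.} If no population is below $i$, then $w$ is non-increasing and $\delta_i^\Theta\le\delta_0$. Suppose that $j$ is the only population below $i$. Then nothing is below $j$. Apart from $\vartheta_j\le\vartheta_i$, the constraints bound $\vartheta_j$ and $\vartheta_i$ only from above. Thus
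$$w(t)=\int_{-\infty}^tp_j(v)Q(v,t)\,dv,$$
where $Q$ is non-increasing in both arguments. The ratio $w(t)/F_{\{j\}}(t)$ is the mean of $Q(\cdot,t)$ under a distribution that increases stochastically with $t$. It is therefore non-increasing, and $\delta_i^\Theta\le\beta^+_{\{i\},\{j\}}$. The lower bound in \eqref{env} follows by reflection, and Theorem \ref{main} applies.

\emph{Necessity.} By reflection, assume that $A=\{j:j\prec i\}$ has at least two elements. First discard all populations outside $A\cup\{i\}$. Let $w_A$ be the function \eqref{w} for this smaller problem, and let $\gamma=\Lambda(p_iw_A)$. For $j\in A$ write $\vartheta_j=v-g_j$, where $v=\max_{j\in A}\vartheta_j$. Lebesgue measure on the order-respecting vectors $\vartheta_A$ becomes $dv\,\lambda(dg)$. Here $\lambda$ is $(|A|-1)$-dimensional Lebesgue measure on a part of the boundary of the positive orthant. It is nonzero, and it has no atom at $0$ because $|A|\ge2$. Hence
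$$w_A(t)=\int_{-\infty}^tp_A(v)h(v)\,dv,\qquad h(v)=\int\prod_{j\in A}\frac{p_j(v-g_j)}{p_j(v)}\,\lambda(dg).$$
The function $h$ is finite because the $p_j$ are integrable. It is strictly increasing by strict log-concavity. By \eqref{avg} and Lemmas \ref{l1} and \ref{l2},
\begin{equation}\label{over}
\gamma>\beta^+_{\{i\},A}>\delta_0\quad\text{everywhere}.
\end{equation}

We show that this overshoot raises the risk at $\theta=0$; a similar boundary argument for a single constraint appears in \cite{jms}. By \eqref{up}, $R(0,\gamma)-R_0=M_+(\Omega)-M_-(\Omega)$, where $\Omega=\{\delta_0<0<\gamma\}$ is open and nonempty. Use the coordinates $(x,y^0,v)$ of Step 3, with $S=\{i\}$. Each nonempty section of $\Omega$ is an interval $(\tau,\infty)$, and by \eqref{half} it contributes $D_q^\pm(0)$ to $M_\pm(\Omega)$.

If $\tau$ is finite, then $\gamma(x,y^0+\tau)=0$, so $\Lambda(q)<0$ by \eqref{over}. If $\tau=-\infty$, then $q$ is a multiple of $p_i$, so $\Lambda(q)=\delta_0(x)<0$. In both cases $D_q^+(0)>D_q^-(0)$. Since $M_-(\Omega)<\infty$, it follows that $R(0,\gamma)>R_0$.

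Now return to all $k$ populations. Let $\theta^N$ equal $0$ on the lower set $A\cup\{i\}$ and $N>0$ elsewhere, so that $\theta^N\in\Theta$. Fix the errors $\varepsilon$ and take $z=\theta^N+\varepsilon$. In \eqref{w}, substitute $\vartheta_l=N+\vartheta_l'$ for $l\notin A\cup\{i\}$. Then $N$ appears only in constraints of the form $\vartheta_j\le N+\vartheta_l'$. As $N\to\infty$, $w$ therefore increases to $Cw_A$, where $C>0$ does not depend on $t$. By monotone convergence and Lemma \ref{l1}(a), $\delta_i^\Theta(\theta^N+\varepsilon)\to\gamma(\varepsilon)$. Almost surely $W$ is continuous at $\gamma(\varepsilon)$, so Fatou's lemma yields
$$\liminf_{N\to\infty}R(\theta^N,\delta_i^\Theta)\ge R(0,\gamma)>R_0.$$
This proves necessity.
\end{proof}

Under the simple order, then, the uniform prior succeeds in both components for $k=2$, in the middle component only for $k=3$, and in no component for $k\ge4$. The defect disappears if the prior ties together the populations on each side of the target.

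\begin{corollary}\label{tied}
Let $A$ and $B$ be sets of populations below and above $i$ respectively, not both empty. Then $\delta_i^{A,B}=\Lambda(p_iF_A\bar F_B)$ dominates $\delta_0$. In particular, under the simple order with $k\ge2$, $\delta_0$ is dominated by the generalized Bayes estimator for Lebesgue measure on
$$\{\theta_1=\dots=\theta_{i-1}\le\theta_i\le\theta_{i+1}=\dots=\theta_k\}.$$
\end{corollary}
\begin{proof}
As in Lemma \ref{l2}, the estimator is equivariant, continuous and strictly increasing in the observations that it uses. So it is not a.e.\ equal to $\delta_0$. Since $\bar F_B$ is non-increasing and $F_A$ is non-decreasing, $\Lambda(p_i\bar F_B)\le\delta_i^{A,B}\le\Lambda(p_iF_A)$. Apply Theorem \ref{main} with $r,s\le1$.
\end{proof}

\section{Improved estimation of $\mu_i$}\label{s3}
We return to the model \eqref{model} under (C1) and (C2). Put $Z_j=\log T_j$, $\theta_j=\log\sigma_j$ and $\ell(s)=EL(U_i-s)$.

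\begin{lemma}\label{red}
The function $\ell$ has a unique minimizer $s_0>0$, and $W(t)=\ell(s_0e^t)-\ell(s_0)$ satisfies (A1)--(A3). The estimator $X_{i(1)}-s_0e^{\delta(Z)}$ of $\mu_i$ has risk $\ell(s_0)+R(\theta,\delta)$. If a prior $\pi(d\theta)$ gives $\theta_i$ the posterior kernel $q$ given $Z$, then $X_{i(1)}-s_0e^{\Lambda(q)}$ is generalized Bayes for $d\mu_1\cdots d\mu_k\,\pi(d\theta)$.
\end{lemma}
\begin{proof}
Write $n=n_i$. For $s\le0$ we have $\ell(s)\ge\ell(0)$. For $s\ge0$, we have $\ell(s)=ne^{-ns}\int_{-s}^\infty L(v)e^{-nv}dv$. Differentiation and integration by parts give
$$n^{-1}e^{ns}\ell'(s)=-\ell(0)+\int_0^se^{nv}\,d[L(-v)].$$
The right side is negative at $0$ and strictly increasing. Also $\liminf_{s\to\infty}\ell(s)\ge L(-\infty)>\ell(0)$. So $\ell'$ changes sign exactly once, at some $s_0>0$. This gives (A1), and (A2) follows from (C2).

For (A3), let $t$ have a density proportional to a kernel $q$, and put $Y=e^{-t}$. The density of $Y$ is at most $Cy^{m_i-1}e^{-\kappa y}$ for some $C,\kappa>0$. Since $ye^{-\kappa y/2}$ is bounded, (C2) gives $E[Y\ell(Y)]<\infty$. For $0<c\le1$, considering the cases $cy\le1$ and $cy>1$ separately shows that
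$$|\ell(cy)-\ell(0)|/c\le C'y(1+\ell(y)).$$
Hence $E\ell(cY)$ has right derivative $\ell'(0)EY<0$ at $c=0$. Its lower limit as $c\to\infty$ exceeds $\ell(0)$. It therefore attains its minimum at some $c>0$, and this minimum is less than $\ell(0)$. This proves (A3).

The risk formula holds because $U_i$ is independent of $Z$. For the last claim, integrate out the $\mu_j$. The posterior loss of the action $X_{i(1)}-c$ is then $E\ell(cY)$, which is minimized over all real $c$ at $c=s_0e^{\Lambda(q)}$.
\end{proof}

Let $c_i(m)$ minimize $EL(U_i-cV)$, where $V\sim Gamma(m,1)$ is independent of $U_i$. Under the kernel $p_S$, the variable $T_Se^{-t}$ is $Gamma(m_S,1)$. Hence $s_0e^{\delta_S}=c_i(m_S)T_S$, and the BAEE of $\mu_i$ is $X_{i(1)}-c_i(m_i)T_i$.

\begin{theorem}\label{exp}
(a) Under the simple order with $k\ge2$, for every $i$ the estimator
\begin{equation}\label{mu}
\hat\mu_i=X_{i(1)}-\max_{a\le i}\min_{b\ge i}\,c_i(m_{ab})\,T_{ab}
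\end{equation}
has strictly smaller risk than the BAEE at every parameter point.

(b) Under any partial order, consider the prior $\prod_jd\mu_j\,d\sigma_j/\sigma_j$ restricted to the ordered scales. Its generalized Bayes estimator of $\mu_i$ has risk nowhere larger than that of the BAEE if and only if at most one population is below $i$ and at most one is above $i$.

(c) With $A,B$ as in Corollary \ref{tied}, the estimator $X_{i(1)}-s_0\exp(\delta_i^{A,B})$ dominates the BAEE. Under the simple order with $A=\{j:j<i\}$ and $B=\{j:j>i\}$, it is generalized Bayes.
\end{theorem}
\begin{proof}
Combine Lemma \ref{red} with Theorem \ref{maxmin}, Theorem \ref{haar} and Corollary \ref{tied}.
\end{proof}

Remark \ref{rem} extends (a) to any partial order in which $i$ is comparable with another population. The maximum likelihood estimator and the minimum variance unbiased estimator are affine equivariant, so the estimators in (a) and (c) dominate them too. For $k=2$, \eqref{mu} gives the Stein-type estimators $\delta_{1S}$ and $\delta_{2S}$ of \cite{ppbg}.

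\begin{example}
Under squared error loss, $c_i(m)=1/\{n_i(m+1)\}$, and
\begin{equation}\label{sq}
\hat\mu_i=X_{i(1)}-\frac{\hat\sigma_i}{n_i},\qquad \hat\sigma_i=\max_{a\le i}\min_{b\ge i}\frac{T_{ab}}{m_{ab}+1}.
\end{equation}
Let $G_m$ be the $Gamma(m,1)$ distribution function. Put $J(y)=\{1-G_{m_A}(yT_A)\}\,G_{m_B}(yT_B)$, omitting a factor whose set is empty. The estimator in (c) is
$$X_{i(1)}-\frac1{n_i}\,\frac{\int_0^\infty y^{m_i}e^{-yT_i}J(y)\,dy}{\int_0^\infty y^{m_i+1}e^{-yT_i}J(y)\,dy}.$$
\end{example}

\begin{example}
For the linex loss $L(t)=e^{\omega t}-\omega t-1$ with $0<\omega<n_i$, the constants in \eqref{mu} are
$$c_i(m)=\frac1\omega\Big\{\Big(\frac{n_i}{n_i-\omega}\Big)^{1/(m+1)}-1\Big\}.$$
\end{example}

\section{Improved estimation under generalized Pitman closeness}\label{s4}
The generalized Pitman nearness (GPN) of one estimator relative to another is the probability that its loss is smaller, plus half the probability of a tie \cite{nayak}. For a set $S$ not containing $i$, put
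$$e_S=n_i^{-1}\big(2^{1/(m_i+m_S)}-1\big)(T_i+T_S).$$
The Pitman nearest affine equivariant estimator of $\mu_i$ is $X_{i(1)}-e_\emptyset$; see \cite{ppbg}. The following improvement uses both sides of the restriction and does not depend on the loss.

\begin{theorem}
Let $A,B$ be as in Corollary \ref{tied}, and put
$$e^*=\max\{\min(e_\emptyset,e_B),\ \min(e_A,e_{A\cup B})\}.$$
For every loss satisfying (C1), the GPN of $X_{i(1)}-e^*$ relative to $X_{i(1)}-e_\emptyset$ is at least $1/2$. It exceeds $1/2$ when the scales are distinct.
\end{theorem}
\begin{proof}
On $\Gamma=\{e^*>e_\emptyset\}$ we have $e^*\le e_A$. There the new estimator has the smaller loss whenever $\sigma_iU_i>e_A$. Given all the $T_j$, the latter event has probability $\phi=\exp(-n_ie_A/\sigma_i)$.

Condition on $T_B$ and on the ratios $T_j/T_i$, $j\in A$. Then $(T_i+T_A)/\sigma_i=\kappa V$, where $V\sim Gamma(m,1)$ with $m=m_i+m_A$, and $\kappa\le1$ is determined by the ratios and the scales. The conditional mean of $\phi$ is therefore
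$$\{1+\kappa(2^{1/m}-1)\}^{-m}\ge1/2.$$
Under this conditioning, both $\phi$ and $1_\Gamma$ are non-increasing functions of $T_i$, so their covariance is non-negative. Thus $E[\phi1_\Gamma]\ge P(\Gamma)/2$.

On $\Gamma'=\{e^*<e_\emptyset\}$ we have $e^*\ge e_B$, and the new estimator wins whenever $\sigma_iU_i<e_B$. Condition on $T_A$ and on the ratios $T_j/T_i$, $j\in B$. The corresponding $\kappa$ is now at least $1$, and both $1-\exp(-n_ie_B/\sigma_i)$ and $1_{\Gamma'}$ are non-decreasing in $T_i$. So the probability of $\Gamma'$ together with a win is at least $P(\Gamma')/2$.

Outside $\Gamma\cup\Gamma'$ the estimators agree, and hence the GPN is at least $1/2$. If $A\ne\emptyset$, then $\Gamma$ occurs for large $T_A$. If $A=\emptyset$, then $\Gamma'$ occurs for small $T_B$. For distinct scales the relevant $\kappa$ differs from $1$, which gives strictness.
\end{proof}

\section{Application to special sampling schemes}\label{s5}
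The proofs use \eqref{model} but not the relation $m_j=n_j-1$. They therefore apply to the schemes below. In each, $r_j\ge2$ values $X_{j(1)}<\dots<X_{j(r_j)}$ are observed from population $j$, and $m_j=r_j-1$.

\subsection{Type II and progressive type II censoring}
Suppose that $n_j$ units are put on test and $R_{jl}$ survivors are withdrawn at the $l$th failure. The normalized spacings are independent exponential variables, so \eqref{model} holds with
$$T_j=\sum_{l=1}^{r_j}(R_{jl}+1)(X_{j(l)}-X_{j(1)}).$$
Ordinary type II censoring is the case in which all withdrawals occur at the last observed failure.

\subsection{Record values}
For the first $r_j$ upper records, \eqref{model} holds with $n_j=1$ and $T_j=X_{j(r_j)}-X_{j(1)}$. Different populations may be observed under different schemes.

\section{Risk comparison}\label{s6}
Consider squared error loss and the simple order. The BAEE has risk $n_i^{-2}\{1+1/(m_i+1)\}$. If $\sigma_i$ were known, the best equivariant estimator would be $X_{i(1)}-\sigma_i/n_i$, with risk $n_i^{-2}$. The estimator \eqref{sq} can close this entire gap.

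\begin{theorem}
Let $a\le i\le b$, $\eta=\sigma_b/\sigma_a$ and $M=\min(m_{ai},m_{ib})$. The risk of the estimator \eqref{sq} is at most
$$n_i^{-2}\Big\{1+2\big(\eta-1+3\eta M^{-1/2}\big)^2\Big\}.$$
\end{theorem}
\begin{proof}
By independence, the risk equals $n_i^{-2}\{1+E(\hat\sigma_i/\sigma_i-1)^2\}$. Write $V_{ab}=V_a+\dots+V_b$ and put
$$\xi=\max_{a'\le i}|V_{a'b}/m_{a'b}-1|,\qquad \zeta=\max_{b'\ge i}|V_{ab'}/m_{ab'}-1|.$$
Successive means of independent standard exponential variables form a reverse martingale. Doob's inequality therefore gives $E\xi^2\le4/M$ and $E\zeta^2\le4/M$. Fixing the left endpoint $a$ in \eqref{sq} gives a lower bound, and fixing the right endpoint $b$ gives an upper bound:
$$\eta^{-1}\frac M{M+1}(1-\zeta)_+\ \le\ \frac{\hat\sigma_i}{\sigma_i}\ \le\ \eta(1+\xi).$$
So the positive part of $\hat\sigma_i/\sigma_i-1$ is at most $\eta-1+\eta\xi$, and its negative part is at most $\eta-1+(M+1)^{-1}+\zeta$. Each has $L^2$ norm at most $\eta-1+3\eta M^{-1/2}$.
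\end{proof}

For example, take complete samples of a fixed size $n$, and let $\sigma_j=g(j/k)$ with $g$ positive and non-decreasing. Let $k\to\infty$, with $i/k$ tending to a continuity point of $g$ in $(0,1)$. Choosing $i-a=b-i=\lfloor k^{2/3}\rfloor$ shows that the risk tends to $n^{-2}$. The excess risk is $O(k^{-2/3})$ if $g$ is Lipschitz. The percentage risk improvement over the BAEE tends to $100/(n+1)$, which is $20\%$ for $n=4$. By Theorem \ref{exp}(a), this gain costs nothing at any other parameter point or for any finite $k$.

\section{Conclusion}
A monotone equivariant estimator is safe under a two-sided restriction as soon as it stays between two one-sided Brewster--Zidek envelopes. This principle gives component-wise domination by the max--min estimator for any number of simply ordered, strictly log-concave populations under a bowl-shaped loss. Together with an overshoot argument, it identifies exactly the components of a partial order for which the truncated invariant prior succeeds. The answer depends on neither the densities nor the loss. For exponential guarantee times we obtained explicit Stein-type and generalized Bayes improvements for every $k$. Independence and log-concavity are used essentially in the proofs, and we make no claim that the improved estimators are admissible.

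\end{document}
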